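# The Complexity of Partial Identification under Markov Equivalence: Sharp Causal Bounds Are NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a partial ancestral graph (PAG) and an observational distribution, the sharp bounds on a causal effect are its extreme values over all structural causal models in the equivalence class that reproduce the distribution. Recent work expresses these bounds as an optimization over neural causal models and leaves open whether it can be made to scale. We determine the complexity of the problem. It is NEXP-complete even when the input lists the entire probability table. It remains so under the promise that the effect is either exactly $1/2$ in every compatible model or has bounds containing $[\delta,1-\delta]$. This rules out polynomial-time approximation without any complexity assumption. For PAGs of bounded degree and treewidth, the problem is complete for the existential theory of the reals. When the distribution is given by a sampling circuit, both results rise by one exponential. The same classification holds for a known causal diagram, and for deciding whether a distribution is compatible with a graph at all.

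## 1 Introduction

When the causal diagram is unknown, conditional independences determine at best its Markov equivalence class (MEC), which is represented by a PAG. Complete algorithms decide whether a PAG identifies an interventional query [17], and counterfactual identification has recently been studied as well [28]. When identification fails, one asks for sharp bounds. Bellot [4] derived analytical bounds valid throughout the MEC and suggested that enumerating its diagrams is intractable. Yang, Ejaz, Pan and Bareinboim [1] then expressed the sharp bounds as optima over PAG-constrained neural causal models ($\mathcal P$-NCMs). These models have one exogenous variable for each admissible clique, possibly exponentially many, and [1] leaves their scalability open.

Existing complexity results give only a partial answer. For a known diagram, bounding reduces to polynomial programming [11, 26] and is NP-hard [25], as is membership in correlation polytopes [20]. Analytical instrumental-variable bounds need exponentially many terms [9], and completing a PAG with background knowledge is NP-hard [27]. Higher classes arise in the satisfiability of causal formulas with summation operators [6, 24]. There, however, the input is a short formula about an exponentially large unknown distribution. In partial identification the distribution is given, and we know of no earlier lower bound beyond NP-hardness.

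This paper makes three contributions.

1. We classify the problem exactly, as shown in Table 1.
2. We show that each hardness result holds for distinguishing a point-identified effect from one with nearly vacuous bounds. The instances have one treatment, one outcome and a faithful distribution.
3. We deduce that no polynomial-time method approximates the sharp bounds, and that exponentially many exogenous variables can be necessary.

| | Distribution given as a table | Distribution given by a circuit |
|---|---|---|
| Arbitrary PAG | NEXP-complete | 2NEXP-complete |
| Bounded degree and treewidth | $\exists\mathbb R$-complete | succ-$\exists\mathbb R$-complete |

*Table 1: Complexity of sharp bounds and of compatibility.*

The main idea is that a table of size $N$ can certify the mutual independence of $N^{\Omega(1)}$ latent variables, one per clique. A mechanism that reads them is a truth table exponentially larger than the input, and we force it to hold an NEXP witness. A zero-knowledge encoding keeps the witness out of the observational distribution.

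Several ingredients are borrowed. The encoding is the tableau of Dwork et al. [12], which builds on [3, 18], used for witness indistinguishability [14]. The tiling test follows games of incomplete information [19]. We also use moment matching as in [7], the simulation of Bell settings by latent variables [15], and a variant of the standard construction of dependence along an active path [16].

## 2 Preliminaries

**Structural Causal Models.** A structural causal model (SCM) $\mathcal M$ has $n$ endogenous variables $\mathbf V$, each with a finite domain of at least two values, and acyclic measurable mechanisms. Its exogenous variables, called *sources*, are mutually independent and have arbitrary domains. A variable *sees* a source if the source is an argument of its mechanism.

We say that $\mathcal M$ is a model *on* a diagram $\mathcal G$ if every endogenous argument of a mechanism is a parent in $\mathcal G$, and any two variables that see a common source are joined by a bidirected edge. Independent sources are the convention of $\mathcal P$-NCMs [1, Def. 9] and of [26].

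**Equivalence Classes.** Diagrams are Markov equivalent if they have the same d-separations. For a PAG $\mathcal P$, let $\Omega(\mathcal P)$ be the set of models on diagrams in its MEC. A *query* is a probability $Q=P(\mathbf y_{\mathbf x},\dots,\mathbf z_{\mathbf w})$ with a bounded number of subscripts. Its sharp bounds $[l,r]$ are its extrema over the models in $\Omega(\mathcal P)$ that generate $P(\mathbf V)$ [1, Defs. 12–13]. Fix constants $\Delta\ge8$ and $\omega\ge4$. A graph is *sparse* if its skeleton has degree at most $\Delta$ and treewidth at most $\omega$.

**Inputs and Complexity Classes.** A *table* lists the rational number $P(\mathbf v)$ for every $\mathbf v$. A *circuit input* is a Boolean circuit that maps a uniform integer, from a range given in binary, to a sample of $P$.

NEXP and 2NEXP denote nondeterministic exponential and doubly exponential time. The class $\exists\mathbb R$ consists of the problems reducible to the existential theory of the reals, and succ-$\exists\mathbb R$ is its succinct analogue [24]. They satisfy
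$$\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}\subseteq\mathrm{NEXP}\subseteq\text{succ-}\exists\mathbb R\subseteq 2\mathrm{NEXP}.$$

**Definition 1** (Decision Problems)**.** Fix a rational $\delta\in(0,1/2)$. Each problem takes a PAG $\mathcal P$ and a distribution $P$.

- **Compatibility** asks whether some model in $\Omega(\mathcal P)$ generates $P$.
- **Bound** also takes a query $Q$ and a rational $\theta$, and asks whether some such model has $Q\ge\theta$.
- **Gap** also takes a query $P(y\mid do(x))$ on single variables. It is promised that $P$ is compatible with and faithful to $\mathcal P$, and that either $l=r=1/2$, or $l\le\delta$ and $r\ge1-\delta$. It asks whether the second case holds.

Appendix A states the published results we use, and Appendices B and C contain the proofs.

## 3 Scoped Constraint Systems

We first introduce an intermediate problem that records which latent variables each quantity may depend on.

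**Definition 2** (Scoped Constraint System)**.** A system $\Sigma$ of order $k\ge2$ consists of:

- Boolean *hidden* variables, each with a *scope*, which is a subcube of $\{0,1\}^k$;
- Boolean *exposed* variables, each with a prescribed mean;
- constraints, each a predicate on at most 64 variables;
- a distinguished hidden variable $\varphi$.

A *solution* realizes all variables as functions of independent random elements $(\lambda_s)_{s\in\{0,1\}^k}$. Each hidden variable may depend only on the $\lambda_s$ with $s$ in its scope. The means must be as prescribed, and the constraints must hold almost surely (a.s.). A solution is *idle* if $\varphi=0$ a.s. and *active* if $\varphi=1$ a.s.

**Example 1** (Constant Flag)**.** Suppose $\varphi$ and $\varphi'$ have disjoint scopes and are constrained to be equal. Then $\varphi$ is independent of itself, so every solution is idle or active. ■

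**Definition 3** (Encoding)**.** Let $\rho$ be a joint law of the exposed variables. The pair $(\Sigma,\rho)$ *encodes* a statement if:

1. $\Sigma$ has an idle solution with exposed law $\rho$;
2. if the statement is true, $\Sigma$ has an active solution with exposed law $\rho$;
3. if the statement is false, every solution is idle.

A system is given *succinctly* if a circuit computes the description of each variable and constraint from its index.

A *domino system* is a finite set of tiles with horizontal and vertical compatibility relations. A *quadratic system* has unknowns $\xi_i\in[-1,1]$, and each of its equations sets to zero a sum of at most 16 terms of the form $\pm1$, $\pm\xi_i$ or $\pm\xi_i\xi_j$.

**Proposition 1.** *[Encoding Tilings] Fix a domino system. Let $m=2^{k-2}$, and let $\mathbf t$ be a word of at most $2^m$ tiles. The statement "the torus $\mathbb Z_{2^m}^2$ has a tiling whose first row begins with $\mathbf t$" is encoded by a system of order $k$ with $\rho$ uniform. The system is computable in time $\mathrm{poly}(2^k,|\mathbf t|)$, and succinctly in time $\mathrm{poly}(k,|\mathbf t|)$. In every solution, no $\lambda_s$ is a.s. constant.*

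**Proposition 2.** *[Encoding Real Equations] The solvability of a quadratic system is encoded by a system of order 2, with $\rho$ uniform on the strings containing exactly one 1. The construction takes polynomial time, both when input and output are explicit and when they are succinct.*

## 4 Embedding Constraint Systems in a PAG MEC

### 4.1 The Diagrams

**Definition 4** (Dense and Sparse Diagrams)**.** The *core* of order $k$ has two *readers* $B_0,B_1$, *auditors* $A_i^b$ for $i\in[k]$ and $b\in\{0,1\}$, and variables $C,F,T,X,Y$. Its directed edges are
$$T\to F,\qquad X\to C,\qquad C\to Y\leftarrow F.$$
Its bidirected edges are those of the cliques
$$\{X,C\},\qquad\{B_0,B_1,C,F\},\qquad \mathbf K_s=\{B_0,B_1,A_1^{s_1},\dots,A_k^{s_k}\}\quad(s\in\{0,1\}^k).$$

- The *dense diagram* adds $J_0\to B_0$, $J_1\to B_1$, a common parent $J_A$ of all auditors, and a private parent for each auditor. It has $4k+10$ vertices.
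- The *sparse diagram* has $k=2$. To each reader or auditor $V$ it attaches a separate *tail* $W_1\leftrightarrow\dots\leftrightarrow W_\ell\leftrightarrow V$. It has $6\ell+11$ vertices, degree 8 and treewidth 4.

The readers, the auditors, $C$ and $F$ are the *responders*. All other vertices except $Y$ are *inputs*.

The auditors $A_i^0$ and $A_i^1$ are nonadjacent, so they cannot see a common source. This is what enforces scopes. The next result shows that the features we need hold throughout the MEC.

**Proposition 3.** *[Invariants of the MEC] Let $\mathcal G'$ be Markov equivalent to a diagram $\mathcal G$ of Def. 4. Then:*

1. *vertices adjacent in $\mathcal G'$ are adjacent in $\mathcal G$;*
2. *in $\mathcal G'$, no responder has a child other than $Y$;*
3. *in $\mathcal G'$, $Y$ has no child and no bidirected edge.*

### 4.2 Hiding the Solution

Each reader and auditor will report one bit of a random string that encodes a solution. Pairs of bits must certify the constraints, while any six bits must reveal nothing about the hidden variables beyond what the exposed ones reveal.

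**Proposition 4.** *[Proof Strings] For constraints of bounded arity, there is a randomized map from satisfying assignments to bit strings $\pi$, of length linear in the number of variables and constraints. The string contains every exposed variable. It also contains seven* shares *of every hidden variable: six fresh uniform bits, and a seventh that makes their XOR equal to the variable. It has two properties.*

1. ***Hiding.*** *The joint law of any six positions can be sampled from at most six exposed variables, whatever the satisfying assignment. The procedure depends only on the positions and at most six constraints, and uses a bounded amount of randomness.*
2. ***Binding.*** *Let $\pi$ come from a random satisfying assignment, and let $\pi'$ be a random string with the same law on every pair of positions. Then the exposed bits of $\pi'$ and the XORs of its shares a.s. satisfy all constraints.*

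The following device turns the flag $\varphi$ into a large causal effect.

**Definition 5** (Switch)**.** Given a law $\nu$ on $\{0,\dots,K\}$, draw a size from $\nu$ and a uniform subset $R\subseteq[K]$ of that size. Draw independent uniform signs $\gamma$ and $T$. For $e=\pm1$ and $i\in[K]$, put
$$h_i^e=\mathbb I[e=\gamma,\ i\in R],\qquad F=\begin{cases}\gamma T&\text{if }R\ne\emptyset,\\ \gamma&\text{if }R=\emptyset.\end{cases}$$

**Proposition 5.** *[Indistinguishable Switches] There are $K=K(\delta)$ and rational laws $\nu_0,\nu_1$ with $\nu_0(0)=0$ and $\nu_1(0)\ge1-\delta/2$, such that $T$, $F$ and any six of the bits $h_i^e$ have the same joint law under $\nu_0$ and $\nu_1$.*

### 4.3 The Observational Distribution

Add the bits $h_i^e$ to $\Sigma$ as exposed variables, together with the constraint
$$\varphi=1\quad\text{or}\quad\text{some }h_i^e=1.\tag{1}$$
Its arity depends only on $\delta$. Let $\pi$ be the proof string for the enlarged list of constraints, padded with zeros and indexed by addresses in $\{0,1\}^\ell$.

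**Definition 6** (Reference Model)**.** Take an idle solution with the switch $\nu_0$, or an active solution with the switch $\nu_1$, the switch being independent of the solution. In both cases (1) holds. Every variable except $Y$ is a pair, whose first component is defined as follows.

- **Sources.** The clique $\mathbf K_s$ sees $\lambda_s$. The fresh share bits of a hidden variable are appended to one $\lambda_s$ in its scope. The clique $\{B_0,B_1,C,F\}$ sees $\gamma$, $R$ and the remaining randomness of $\pi$. The pair $\{X,C\}$ sees $U_X\sim\mathrm{Bernoulli}(\delta/2)$.
- **Addresses, dense diagram.** The variables $J_0,J_1,J_A$ are independent uniform addresses, used by their children. The private parents of the auditors are constant.
- **Addresses, sparse diagram.** In each tail, the edge following $W_i$ carries a uniform $U_i\in\{0,1\}^i$, and $U_0$ is empty. The variable $W_i$ is the last bit of $U_i$ if $U_i$ extends $U_{i-1}$, and is $\bot$ otherwise. The responder uses the address $U_\ell$.
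- **Answers.** A reader with address $j$ outputs $\pi_j$. The auditor $A_i^b$ is *responsible* for $j$ if $\pi_j$ is a share of a variable whose scope lies in $\{s:s_i=b\}$. It outputs $\pi_j$ if it is responsible for its address $j$, and 0 otherwise.
- **Other variables.** $T$ and $F$ are as in the switch, $X=U_X$, and $C$ is a private uniform sign.

The second components come from an independent model with bounded domains that is faithful to the diagram (Lemma 2). Finally, $Y$ takes a special value $y$ if the first components of $C$ and $F$ agree, and otherwise takes its value in that independent model.

Let $x$ be a value of $X$ with first component 1.

**Theorem 1.** *[Embedding] Let $(\Sigma,\rho)$ encode a statement. Let $\mathcal G$ be the dense diagram, or the sparse diagram if $k=2$, and let $\mathcal P$ be its PAG. Let $P$ be the observational law of the reference model of an idle solution with exposed law $\rho$. Then:*

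1. *$P$ is faithful to $\mathcal G$.*
2. *If the statement is false, every model in $\Omega(\mathcal P)$ that generates $P$ has $P(y\mid do(x))=1/2$.*
3. *If the statement is true, $P$ is generated by two models on $\mathcal G$, one with $P(y\mid do(x))\le\delta$ and one with $P(y\mid do(x))\ge1-\delta$.*
4. *For the systems of Props. 1 and 2, the table of $P$ is computable in time $2^{O(k+\ell)}$. From a succinct description of the system, a circuit input for $P$ is computable in polynomial time.*

Intuitively, $C$ can detect the intervention and then try to guess $F$. In an idle solution $F=\gamma T$, and $C$ cannot guess it because it knows nothing about $T$. In an active solution, $F$ usually equals $\gamma$, which $C$ sees.

## 5 Complexity of Partial Identification

**Theorem 2.** *[Classification] Under polynomial-time many-one reductions, Compatibility, Bound and Gap are each complete for the classes in Table 1. The same holds when the PAG is replaced by a single causal diagram. For sparse graphs, hardness holds with domain sizes bounded by an absolute constant.*

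The time hierarchy theorem separates NEXP from NP, so the first entry of the table has unconditional consequences.

**Corollary 1.** *[No Efficient Bounding Method] Consider table inputs of length $N$.*

1. *For some $c>0$, no algorithm solves Gap in time $2^{N^c}$.*
2. *Suppose a polynomial-time algorithm always returns an interval containing $[l,r]$. Then it returns an interval containing $[\delta,1-\delta]$ on infinitely many instances with $l=r$.*
3. *No sound proof system with polynomial-size, polynomial-time checkable proofs certifies $l=r$ whenever it holds.*

**Corollary 2.** *[Exponentially Many Sources Are Necessary] For every $k\ge2$ there are a PAG $\mathcal P$ on $4k+10$ variables and a compatible, faithful distribution $P$ such that every model in $\Omega(\mathcal P)$ generating $P$ has at least $2^k$ sources.*

**Corollary 3.** *[Sparse PAGs] For sparse PAGs with bounded domains and table inputs, Bound is solvable in time $2^{2^{O(n)}}\mathrm{poly}(N)$. Under the exponential time hypothesis, Gap is not solvable in time $2^{2^{o(n)}}\mathrm{poly}(N)$ once the domain bound exceeds an absolute constant.*

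## 6 Discussions

We determined the complexity of sharp bounds under Markov equivalence (Thm. 2). No reparameterization makes the optimization of [1] tractable on all PAGs (Cor. 1), and exponential growth in the number of independent exogenous variables cannot be avoided (Cor. 2). Sparsity lowers the complexity class, but under the exponential time hypothesis the running time remains doubly exponential in the number of variables (Cor. 3). Enumerating the MEC is not the source of the difficulty, since a single known diagram is equally hard.

These are worst-case results about exact fit to $P$, as the definition of sharp bounds requires, and the hard distributions have zero entries. The complexity when the fit may err by $1/\mathrm{poly}(N)$ remains open. Our NEXP reduction does not settle it, because the tiling test uses latent events of exponentially small probability.

# Appendices

## A Background Results

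**Fact 1** (Tilings [8, Thm. 6.1.2])**.** For every language in NEXP there are a domino system and a polynomial-time map from inputs to pairs $(\mathbf t,m)$, with $m$ a power of two written in unary, such that the input is in the language iff $\mathbb Z_{2^m}^2$ has a tiling whose first row begins with $\mathbf t$. For 2NEXP, the same holds with $m$ written in binary.

**Fact 2** (Real Equations)**.** Deciding whether equations of the forms $a=1/8$, $a+b=c$ and $ab=c$ have a common solution in $[-1/8,1/8]$ is $\exists\mathbb R$-complete [2]. It is succ-$\exists\mathbb R$-complete when circuits compute each equation from its index [24]. Multiplying the unknowns by 8 gives a quadratic system in the sense of Sec. 3.

**Fact 3** (Real Computation)**.** The classes $\exists\mathbb R$ and succ-$\exists\mathbb R$ equal nondeterministic polynomial and exponential time on a real RAM, respectively [13, 5]. The feasibility of $p$ polynomial constraints of degree $d$ in $v$ real unknowns, with $L$-bit coefficients, is decidable in time $\mathrm{poly}(L)(pd)^{O(v)}$ [21].

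**Fact 4** (Permutation Programs [3])**.** For every predicate on finitely many bits there are $S_5$-valued functions $a_1,\dots,a_p$, each of one bit, whose product is the identity iff the predicate holds.

We also use that the PAG of a diagram is computable in polynomial time; see [10].

## B Supporting Lemmas

**Lemma 1** (Intersection of Scopes)**.** *Let the $\lambda_s$ be independent. If a bounded random variable $g$ is a.s. a function of $\lambda_{\mathcal S}$ and a.s. a function of $\lambda_{\mathcal S'}$, then it is a.s. a function of $\lambda_{\mathcal S\cap\mathcal S'}$.*

*Proof.* By independence, $g=\mathbb E[\mathbb E[g\mid\lambda_{\mathcal S}]\mid\lambda_{\mathcal S'}]=\mathbb E[g\mid\lambda_{\mathcal S\cap\mathcal S'}]$. □

**Lemma 2** (Faithful Model)**.** *Each diagram of Def. 4 has a faithful model whose domain sizes are bounded by an absolute constant and in which $(C,F)$ has full support. Its table is computable in time $2^{O(n)}$, and a sampling circuit in time $\mathrm{poly}(n)$.*

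*Proof.* Delete $X\leftrightarrow C$. This changes no d-separation, because $X$ is never interior to a path and both of its edges point into $C$.

**Construction.** Cover the remaining bidirected edges by $O(n)$ cliques: the tail edges, $\{B_0,B_1,C,F\}$, and the $\mathbf K_s$ with $s$ equal to $0^k$, $1^k$ or a unit vector. Give each of these cliques an independent uniform sign.

Each vertex $V$ draws a uniform *mode* $(m_V,\mathbf D_V)$, with $m_V\in\{0,1,2\}$ and $\mathbf D_V$ a subset of its at most two parents. We require $m_V=0$ if $V$ has no bidirected edge. In mode $(0,\emptyset)$, let $\beta_V$ be a fresh uniform sign. In every other mode, let $\beta_V$ be the product of:

- a private noise sign of mean $1/2$;
- the signs of $m_V$ covering cliques containing $V$, chosen privately and uniformly with replacement;
- the signs $\beta$ of the vertices in $\mathbf D_V$.

The value of $V$ consists of $\beta_V$, its mode and the modes of its parents. The noise gives $(C,F)$ full support. Summing over the $O(n)$ clique signs computes the table, and the definition itself is a sampler.

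**Faithfulness.** Let $V$ and $V'$ be d-connected given $\mathbf Z$, and take an active path. A collider on it that is outside $\mathbf Z$ must be $C$ or $F$, and then $Y$ is in $\mathbf Z$ and off the path. If both are such colliders, replace the segment between them by $C\to Y\leftarrow F$. If just one is, adjoin its edge to $Y$. Let $\mathbf Z'\subseteq\mathbf Z$ be the set of colliders, with $Y$ in place of the exceptional one.

Condition on the event that each vertex has the mode matching the chosen edges that point into it. Vertices with no such edge have mode $(0,\emptyset)$. The nontrivial modes of all ancestors of $\{V,V'\}\cup\mathbf Z$ are displayed in the values of $V$, $V'$ and $\mathbf Z$, and the other modes are irrelevant. So if $V$ and $V'$ were independent given $\mathbf Z$, then $\beta_V$ and $\beta_{V'}$ would be independent given $\beta_{\mathbf Z}$ under this conditioning.

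Negate all clique signs and the fresh signs on the path. This preserves the law, negates $\beta_V$ and fixes $\beta_{\mathbf Z}$. Hence $\mathbb E[\beta_V\mid\beta_{\mathbf Z}]=0$, and independence would give
$$\mathbb E\Big[\beta_V\beta_{V'}\prod_{Z\in\mathbf Z'}\beta_Z\Big]=0.$$
Given the private clique choices, however, this product is a monomial in independent signs with nonnegative means. Its conditional mean is therefore nonnegative. With positive probability, the two ends of each bidirected edge of the path choose the same clique for that edge. All uniform signs then cancel and the conditional mean is positive, a contradiction. □

In the next lemma and its proof, variable names denote first components. The lemma uses Props. 3 and 4, whose proofs do not depend on it.

**Lemma 3** (Extraction)**.** *In the setting of Thm. 1, let $\mathcal M\in\Omega(\mathcal P)$ agree with $P$ on the joint law of the variables other than $C$ and $Y$. Then $\Sigma$ has a solution whose $\lambda_s$ are disjoint groups of sources of $\mathcal M$. If this solution is idle, then $\mathbb E[Fg]=0$ for every bounded function $g$ of the sources seen by $C$ or $X$.*

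*Proof.* Call a source *central* if both readers see it, and let $\lambda$ collect the central sources. By Prop. 3, no input sees a central source, and all parents of inputs and responders are inputs. In particular, the inputs are functions of the non-central sources.

No source is seen by both $A_i^0$ and $A_i^1$. We can therefore assign to each central source a point $s$ such that every auditor seeing it lies in $\mathbf K_s$. Let $\lambda_s$ group the sources assigned to $s$.

Say that a reader or auditor is *asked* $j$ if its parent $J_0$, $J_1$ or $J_A$ equals $j$, or if its tail spells $j$ with no $\bot$. In the reference model, this event has positive probability and forces the address to be $j$.

**Step 1: Recovering a string.** The value of $B_b$, and whether it is asked $j$, depend only on $\lambda$ and on the non-central sources seen by $B_b$ or by its own inputs. These two families of non-central sources, for $b=0$ and $b=1$, are disjoint. Put
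$$p_{b,j}(\lambda)=\Pr(B_b=1\mid\lambda,\ B_b\text{ is asked }j).$$
Under $P$, the readers agree when both are asked $j$. Hence
$$\mathbb E\big[p_{0,j}(1-p_{1,j})+p_{1,j}(1-p_{0,j})\big]=0.$$
Thus $p_{0,j}=p_{1,j}\in\{0,1\}$ a.s. Call this value $\pi'_j(\lambda)$. A reader that is asked $j$ a.s. outputs $\pi'_j$.

Conditioning on the readers being asked $i$ and $j$ shows that $(\pi'_i,\pi'_j)$ has the law of $(\pi_i,\pi_j)$. By binding, the assignment decoded from $\pi'$ satisfies all constraints, including (1). Its exposed variables have the prescribed means.

**Step 2: Enforcing scopes.** Let $A_i^b$ be responsible for $j$. The event that $A_i^b$ and $B_0$ are both asked $j$ has positive probability and is determined by the non-central sources. On this event, $A_i^b=B_0=\pi'_j(\lambda)$ a.s. By Fubini's theorem, we can fix the non-central sources so that $A_i^b=\pi'_j(\lambda)$ for almost every $\lambda$. Hence $\pi'_j$ is a.s. a function of $(\lambda_s:s_i=b)$.

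A scope is the intersection of the half-cubes that contain it. By Lemma 1, every share, and so every hidden variable, depends only on its scope. We have obtained a solution.

**Step 3: The idle case.** Let $j$ be the address of $h_i^e$. Under $P$, the event
$$\{B_0\text{ is asked }j,\ B_0=1,\ F\ne eT\}$$
has probability zero. Whether $B_0$ is asked $j$ depends only on sources seen by its own inputs, and these are independent of $(\lambda,F,T)$. Therefore $\Pr(\pi'_j=1,\ F\ne eT)=0$.

If the solution is idle, (1) says that a.s. some $h_i^e$ equals 1. Then $F=\gamma'(\lambda)T$ a.s. for a sign $\gamma'(\lambda)$. The variable $T$ has mean zero and no parents, and its sources are seen only by $T$ and $F$. It is thus independent of $(\lambda,g)$, and $\mathbb E[Fg]=\mathbb E[T]\,\mathbb E[\gamma'g]=0$. □

## C Proofs

### Proof of Proposition 1

Introduce hidden positions $z,z'\in\mathbb Z_{2^m}^2$, each of $2m=2^{k-1}$ bits. The bits of $z$ have as scopes the distinct points of the half-cube $\{s_1=0\}$, and those of $z'$ the distinct points of $\{s_1=1\}$. Constrain each of these bits to equal an exposed copy of mean $1/2$.

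Add a tile code $\alpha$ and the flag $\varphi$, with scope $\{s_1=0\}$. Add $\alpha'$ and $\varphi'$, with scope $\{s_1=1\}$. Require $\varphi=\varphi'$, and require that $\varphi=1$ imply the following test:

- $\alpha$ and $\alpha'$ are valid tiles;
- if $z'=z$, then $\alpha=\alpha'$;
- if $z'=z+(1,0)$ or $z'=z+(0,1)$, then $(\alpha,\alpha')$ is horizontally or vertically compatible, respectively;
- if $z=(i,0)$ with $i<|\mathbf t|$, then $\alpha=t_i$.

Each condition on positions is computed by a chain of $O(m)$ gates that scans the bits with a carry. Make the gates hidden variables with full scope, each constrained to be correct. The wiring is computable from the gate index in time $\mathrm{poly}(k,|\mathbf t|)$, which gives both time bounds.

Uniform positions, constant tiles and $\varphi=\varphi'=0$ give an idle solution. If a tiling exists, let $\alpha$ and $\alpha'$ be its tiles at $z$ and $z'$, and set $\varphi=\varphi'=1$. This is an active solution with the same exposed law.

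In any solution, the position bits are fair and are functions of distinct $\lambda_s$. So no $\lambda_s$ is constant, and $z$ and $z'$ are uniform. Suppose the solution is not idle. By Example 1, it is active. For each cell $u$, choose tiles $a(u)$ and $a'(u)$ with
$$\Pr(z=u,\ \alpha=a(u))>0,\qquad \Pr(z'=u,\ \alpha'=a'(u))>0.$$
Since $(z,\alpha)$ and $(z',\alpha')$ are independent, the test passes on $(u,a(u),v,a'(v))$ for all cells $u,v$. Taking $u=v$ gives $a=a'$. The other conditions then say that $a$ is the required tiling. □

### Proof of Proposition 2

Add unknowns $\xi_0$ and $\xi_*$. Replace each constant term $\pm1$ by $\pm\xi_0$, and then add the equations
$$\xi_0^2-\xi_0=0,\qquad \xi_*-2\xi_0+1=0.$$
The new system always has the *trivial* solution, in which $\xi_*=-1$ and all other unknowns are zero. Every solution has $\xi_*=\pm1$, and one with $\xi_*=1$ exists iff the original system is solvable.

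Use the four points of $\{0,1\}^2$ as the scopes of four groups of hidden variables: signs $(\sigma_i)$, signs $(\tau_i)$, a five-bit number $c\in\{0,\dots,31\}$, and selector bits $(S_e)$. Identify $\varphi$ with $\mathbb I[\sigma_*=1]$.

In each equation, replace $\xi_i\xi_j$ by $\sigma_i\tau_j$ and each linear term $\xi_i$ by $\sigma_i$. Add the expressions $\sigma_i-\tau_i$. To each resulting sum $\psi_1+\dots+\psi_p$, associate the sign
$$f=\begin{cases}\psi_{\lfloor c/2\rfloor+1}&\text{if }c<2p,\\ (-1)^c&\text{otherwise.}\end{cases}$$
Let $f_1,\dots,f_E$ list these signs and the 31 nontrivial parity characters of the bits of $c$. For $e\in[E]$ and $b=\pm1$, add an exposed bit of mean $1/(2E)$, constrained by
$$I_{e,b}=S_e\cdot\mathbb I[f_e=b].$$
This constraint involves at most 39 variables.

In any solution, $S_e$ is independent of $f_e$. Thus $\Pr(S_e=1)\Pr(f_e=b)=1/(2E)$ for both values of $b$, and so $\mathbb Ef_e=0$. The characters then force $c$ to be uniform, and every other test gives $\sum_j\mathbb E\psi_j=0$. Put $\xi_i=\mathbb E\sigma_i=\mathbb E\tau_i$. Independence gives $\mathbb E[\sigma_i\tau_j]=\xi_i\xi_j$, so $\xi$ solves the new system. If the original system is unsolvable, then $\xi_*=-1$ and the solution is idle.

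Conversely, let $\xi$ solve the new system. Draw all $\sigma_i$ and $\tau_i$ independently with means $\xi_i$, draw $c$ uniformly, and set exactly one uniformly chosen $S_e$ to 1. Then exactly one exposed bit is 1, and its position is uniform. The trivial solution gives an idle solution, and a solution with $\xi_*=1$ gives an active one.

Each constraint is obtained from one equation or one index, so the construction preserves succinctness. □

### Proof of Proposition 3

**Part 1.** It suffices to separate each nonadjacent pair in $\mathcal G$. The set $\{C,F\}$ separates $Y$ from every other vertex. For a nonadjacent pair not containing $Y$, every path contains a collider or has $J_A$ as an interior non-collider. Condition on $J_A$ if it is present and outside the pair, and on $\emptyset$ otherwise. No collider is an ancestor of $J_A$, so all paths are blocked.

**Part 2.** Call two vertices *linked* if they are d-connected given $\emptyset$. This relation is the same in $\mathcal G$ and $\mathcal G'$. If $V\to W$ in $\mathcal G'$, then every third vertex linked to $V$ is linked to $W$.

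Each responder $V$ has a private neighbor $V^\circ$: its private parent, the last vertex of its tail, or one of $J_0,J_1,X,T$. This neighbor is linked to $V$, but not to $J_A$ or to any other responder. So $V$ is not a parent of $J_A$ or of a responder. Also, $V$ is linked to some other responder, which is not linked to $V^\circ$. So $V$ is not a parent of $V^\circ$. By Part 1, only $Y$ remains.

**Part 3.** The vertex $T$ is linked to $Y$ but not to $C$, and $X$ is linked to $Y$ but not to $F$. So $Y$ has no child. Since $X$ is not isolated, Parts 1 and 2 give an edge between $X$ and $C$ that points into $C$. An edge $C\leftrightarrow Y$ would then connect $X$ and $Y$ given $\{C,F\}$, a contradiction. The same argument with $T$ excludes $F\leftrightarrow Y$. □

### Proof of Proposition 4

Call the shares and the exposed variables *base bits*. Each constraint is a predicate on boundedly many base bits. Take its program $a_1,\dots,a_p$ from Fact 4. Only finitely many predicates occur, so $p$ is bounded.

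For each constraint, draw independent uniform $g_{t,i}\in S_5$ for $1\le t\le7$ and $1\le i<p$, and put $g_{t,0}=g_{t,p}=\mathrm{id}$. Define a tableau by
$$w_{0,i}=a_i,\qquad w_{t,i}=g_{t,i-1}^{-1}\,w_{t-1,i}\,g_{t,i}.\tag{2}$$
All rows have the same product. Hence the constraint holds iff
$$w_{7,1}\cdots w_{7,p}=\mathrm{id}.\tag{3}$$
Call the equation defining $w_{t,i}$ a *check of level $t$*, and call (3) a check of level 8. Implement each check by a bounded NAND circuit, which also verifies that its group-valued arguments have valid binary encodings. The string $\pi$ consists of the base bits, the encodings of all $w$ and $g$, and the values of all gates.

**Hiding.** Each position is a base bit or a function of the arguments of one check. Six positions therefore involve at most six checks. In each tableau involved, choose a level $t\in\{1,\dots,7\}$ that contains none of them.

The arguments of a check below level $t$ are functions of one base bit and of the $g$'s below level $t$. The arguments of a check above level $t$ are functions of row $t$ and of the $g$'s above level $t$.

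For a satisfying assignment and any fixed row $t-1$, the map from $(g_{t,1},\dots,g_{t,p-1})$ to row $t$ is a bijection onto the sequences with product $\mathrm{id}$. So row $t$ is uniform on these sequences, independently of the base bits and of all other $g$'s.

The six positions can thus be sampled from at most six base bits and bounded fresh randomness. Any shares among these base bits are independent and uniform, since each hidden variable has seven. Only the exposed bits remain to be read.

**Binding.** For bits $a,b,z$, the polynomial $ab-2az-2bz+3z$ is nonnegative and vanishes iff $z=ab$ [22]. Apply it to a NAND gate with inputs $a,b$ and output $1-z$. Its expectation depends only on pairwise laws and is zero for $\pi$. So the gate is a.s. correct in $\pi'$. Every output gate has mean 1 in $\pi$, and hence in $\pi'$. Thus $\pi'$ a.s. satisfies (2) and (3), and the constraints follow. □

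### Proof of Proposition 5

For an integer $\Lambda\ge2$, let $K=6\Lambda$ and let $n_0,\dots,n_7$ be the nodes $0,1,\Lambda,2\Lambda,\dots,6\Lambda$. Put $c_j=\prod_{i\ne j}(n_i-n_j)^{-1}$. Up to a common sign, these are the weights of a divided difference of order seven. So $\sum_jc_j\,q(n_j)=0$ for every polynomial $q$ of degree at most six.

Let $\nu_1$ and $\nu_0$ be the normalized positive and negative parts of these weights. They have the same first six moments. We have $c_0=1/(6!\,\Lambda^6)>0$, $c_1<0$, and $c_j=O(\Lambda^{-7})$ for $j\ge2$. Hence $\nu_0(0)=0$, and $\nu_1(0)\ge1-\delta/2$ for large $\Lambda$.

The joint law in question is determined by the numbers $\mathbb E[T^aF^bH]$, where $a,b\in\{0,1\}$ and $H$ is a product of at most six distinct bits $h_i^e$. If $H$ is the empty product, use that $(T,F)$ is uniform under both laws. If $H$ involves both signs $e$, it is zero. Otherwise $H=\prod_{i\in I}h_i^e$ with $I\ne\emptyset$, and
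$$\mathbb E[T^aF^bH]=\tfrac12\,e^b\,\mathbb E[T^{a+b}]\,\Pr(I\subseteq R).$$
The last probability is the mean of a polynomial of degree $|I|\le6$ in $|R|$, so it is the same under both laws. □

### Proof of Theorem 1

We begin by describing the law of the first components without reference to a solution. Consider the following *simulator*. It draws the addresses and tails, the exposed variables from $\rho$, the switch, and $X$ and $C$, all independently. It then obtains the at most six requested bits of $\pi$ from the hiding procedure. By Prop. 4, this gives the law of the first components in every reference model with exposed law $\rho$. By Prop. 5, the law is the same for $\nu_0$ and $\nu_1$. Hence all these reference models generate $P$.

**Part 1.** Let $P_1$ be the law of the first components, regarding $\mathbb I[Y=y]$ as the first component of $Y$. Let $P_2$ be the law from Lemma 2. Fix a configuration $\mathbf v$ with $P_1(\mathbf v)>0$ and $Y\ne y$. On values with these first components, every marginal of $P$ is a positive constant times the corresponding marginal of $P_2$.

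If two variables are independent given $\mathbf Z$ under $P$, it follows that
$$\kappa\,P_2(a,b,\mathbf z)P_2(\mathbf z)=\kappa'\,P_2(a,\mathbf z)P_2(b,\mathbf z)$$
for positive constants $\kappa,\kappa'$ and all values $a,b,\mathbf z$. Summing over $a$ and $b$ gives $\kappa=\kappa'$. So the independence holds under $P_2$, and it is a d-separation by Lemma 2.

**Part 2.** Let $\mathcal M\in\Omega(\mathcal P)$ generate $P$. By Prop. 3, $Y$ is a function of $C$, $F$ and private noise. The pair $(C,F)$ has full support. So for every value of this pair, the mechanism a.s. returns $y$ exactly when the first components agree.

By Prop. 3 again, $do(x)$ leaves $F$ unchanged, and $C_x$ is a function of the sources seen by $C$. Every solution of $\Sigma$ is idle, so Lemma 3 shows that the product of the first components of $C_x$ and $F$ has mean zero. They therefore agree with probability $1/2$.

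**Part 3.** Take the reference model of an active solution with exposed law $\rho$. Modify $C$ so that its first component is $\gamma$ whenever the first component of $X$ differs from $U_X$. This never happens without intervention, so the model still generates $P$.

With probability at least $1-\delta$, both $U_X=0$ and $R=\emptyset$. Under $do(x)$, the first components of $C$ and $F$ then both equal $\gamma$. Hence $P(y\mid do(x))\ge1-\delta$. Using $-\gamma$ in the modification gives $P(y\mid do(x))\le\delta$.

**Part 4.** To compute the table, enumerate the at most $2^{6\ell}$ tuples of addresses. For each, sum over the switch, the bounded randomness of the hiding procedure, and the at most six exposed bits it reads, whose law is explicit. The law of each tail jointly with $U_\ell$ follows by a forward recursion in time $2^{O(\ell)}$. Combine the result with the table from Lemma 2, noting that $n=O(k+\ell)$.

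For a succinct system, let an address consist of the index of a variable or constraint and a bounded local index. The simulator then inspects at most six constraints and samples at most six exposed bits. For both choices of $\rho$, this takes polynomial time. Its random choices can be made uniform over polynomially many fixed ranges of polynomial bit length, so they can be read from one uniform integer. □

### Proof of Theorem 2

**Hardness of Gap and Bound.** For arbitrary PAGs, combine Fact 1, Prop. 1 and Thm. 1 with the dense diagram. For a language in NEXP, both $2^k$ and $2^\ell$ are polynomial, so the table is produced in polynomial time. For a language in 2NEXP, both $k$ and $\ell$ are polynomial, and we produce a circuit.

For sparse PAGs, combine Fact 2, Prop. 2 and Thm. 1 with the sparse diagram, whose domains are bounded by an absolute constant. Explicit equations give a table, and succinct equations give a circuit.

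In all four cases, Thm. 1 gives the promise of Gap. Gap reduces to Bound by taking $\theta=1-\delta$.

**Hardness of Compatibility.** Define $P^\dagger$ as we defined $P$, but run the simulator with $\nu_1$ and set the first component of $C$ to $\gamma$. This law is computable within the same bounds, and it agrees with $P$ on the variables other than $C$ and $Y$. Under $P^\dagger$, the product of the first components of $C$ and $F$ has mean $\nu_1(0)>0$.

If the encoded statement is true, the active reference model, modified in the same way, generates $P^\dagger$. If it is false, Lemma 3 forces that mean to be zero in any model that generates $P^\dagger$, because $C$ is a function of the sources seen by $C$ or $X$. So no such model exists.

All models constructed above are on $\mathcal G$, and all impossibility arguments cover its whole MEC. The reductions therefore also apply to the single diagram $\mathcal G$.

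**A normal form.** It remains to prove membership for Bound, which includes Compatibility as the case $\theta=0$. Let $D=|\mathrm{dom}(\mathbf V)|$. For a table input, $2^n\le D\le N$.

Given a model on a diagram, merge its sources into one per maximal bidirected clique. There are at most $D$ of them. We now argue as in [23, 26]. Conditional on the value of one source, the pair $(P(\mathbf V),Q)$ lies in an affine space of dimension $D$. Its mean lies in the convex hull of its range, so by Carathéodory's theorem the mean is a mixture of at most $D+1$ of its values.

Replacing the sources one at a time preserves $P(\mathbf V)$ and $Q$. The resulting model has deterministic mechanisms and at most $D+1$ values per source. In particular, the sharp bounds are attained.

**Arbitrary PAGs, table input.** Guess a diagram and check that its PAG is $\mathcal P$. Guess the mechanism tables, each with at most $D(D+1)^D$ entries. The only remaining unknowns are the at most $D(D+1)$ source probabilities. The simplex constraints, the fit to $P$ and the inequality $Q\ge\theta$ are $\mathrm{poly}(D)$ polynomial constraints of degree at most $D$. They can be written down and, by Fact 3, decided in time $2^{\mathrm{poly}(D)}\mathrm{poly}(N)$. Hence Bound is in NEXP.

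**Sparse PAGs, table input.** Every diagram in the MEC has its edges within the skeleton of $\mathcal P$. Each variable therefore sees at most $2^\Delta$ sources, and the mechanism tables have size $\mathrm{poly}(D)$. Guess the diagram, these tables and the real source probabilities.

To evaluate $P(\mathbf v)$ and $Q$, use the network containing the sources and one copy of $\mathbf V$ per subscript. Take a tree decomposition of the skeleton. In each bag, replace each vertex by its sources and by all copies of itself and its neighbors. This gives a tree decomposition of the network with bounded width. Variable elimination then uses $\mathrm{poly}(D)$ arithmetic operations. By Fact 3, Bound is in $\exists\mathbb R$.

**Circuit inputs.** Expand the circuit into a table in exponential time and apply the preceding algorithms. This gives membership in 2NEXP and, by Fact 3, in succ-$\exists\mathbb R$, respectively. For a known diagram, omit the guess of the diagram throughout. □

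### Proofs of the Corollaries

**Corollary 1.** Choose a language in NEXP that cannot be decided in time $2^{O(\sqrt L)}$ on inputs of length $L$. Its reduction to Gap produces instances of length at most $L^a$, for some constant $a$ and all large $L$. Part 1 follows with $c=1/(2a)$.

If Part 2 failed, testing whether the returned interval contains $[\delta,1-\delta]$ would solve Gap in polynomial time, apart from finitely many instances. This contradicts Part 1.

A proof system as in Part 3 would give $\mathrm{NEXP}\subseteq\mathrm{coNP}$. Then $\mathrm{NP}=\mathrm{coNP}=\mathrm{NEXP}$, contradicting the nondeterministic time hierarchy theorem. □

**Corollary 2.** Apply Thm. 1 with the dense diagram to any system of order $k$ from Prop. 1. By Lemma 3, a model that generates $P$ yields a solution whose $2^k$ elements $\lambda_s$ are disjoint groups of its sources. By Prop. 1, none of these groups is empty. □

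**Corollary 3.** With bounded domains, $D=2^{O(n)}$. Enumerate the diagrams and the mechanism tables of size $\mathrm{poly}(D)$, and apply Fact 3 to the source probabilities. This takes time $2^{\mathrm{poly}(D)}\mathrm{poly}(N)$.

For the lower bound, $\mathrm{NP}\subseteq\exists\mathbb R$, so Thm. 2 maps a 3-SAT formula of length $L$ to a sparse instance with $N=\mathrm{poly}(L)$, and hence $n=O(\log L)$. An algorithm running in time $2^{2^{o(n)}}\mathrm{poly}(N)$ would decide 3-SAT in time $2^{L^{o(1)}}$, contradicting the exponential time hypothesis. □
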